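# Limit Theorems for Herding and the Maximum Entropy Question

Claude

*Autonomous unpublished manuscript*

**Abstract**—Herding generates pseudo-samples by subgradient ascent with a constant learning rate on a piecewise linear objective. The samples match prescribed moments at rate $1/n$, but their limiting distribution has been identified only in special cases, such as independent bits. We study this distribution for every finite model with rational features and almost every moment vector. Modulo a lattice, the weights follow a torus rotation. By counting points in the fibers over this rotation, we show that the attractors are finite unions of polytopes and that the empirical distribution converges from almost every initialization. The mean limit on each attractor is polynomial in the moments. We deduce that herding can be a consistent maximum entropy sampler if and only if the feature vectors form a product of simplices. In particular, it is inconsistent for every Markov random field with two overlapping maximal factors. After one random redundant feature is appended, every statistic converges from every initialization at rate $1/n$ up to logarithms. Finally, we disprove the conjecture that the sampling distribution does not depend on the initialization.

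**Index Terms**—herding, maximum entropy, deterministic sampling, constant learning rate, equidistribution

## I. Introduction

Many learning tasks require predictions from a list of observed moments. The classical approach fits the maximum entropy distribution with those moments and then samples from it. Both stages are expensive for Markov random fields. Herding, introduced by Welling [1], replaces them by one deterministic recursion that needs only a maximization oracle. Its weights never converge, but they stay bounded, so the samples reproduce the moments with error $O(1/n)$ [1]–[4].

This paper concerns the distribution that herding samples from. Moment matching controls only linear combinations of the features. To predict any other statistic, one needs to know whether the empirical distribution converges, whether its limit has maximum entropy, and whether the limit depends on the initial weights.

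The evidence on these questions has been mostly numerical. Bach, Lacoste-Julien and Obozinski [5] conjectured convergence to maximum entropy for independent bits at almost every moment vector, and reported a gap for other models. The conjecture for independent bits was proved in [6, Theorem 1]. Chen and Welling [2] observe that herding usually loses some entropy, and that the loss depends on the learning rates of the features. They also state the conjecture that the attractor is unique, so that the initialization affects only the burn-in. To our knowledge, neither the existence of a limit nor the class of models for which it has maximum entropy has been established.

### A. Our Contributions

Let $\mathcal S\subset\mathbb Z^d$ be a finite set of feature vectors that affinely spans $\mathbb R^d$, and let $\mu$ be an interior point of $\mathcal M=\operatorname{conv}\mathcal S$. For a symmetric positive definite matrix $G$, herding is the recursion
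$$
x_t=x(w_t):=\arg\max_{a\in\mathcal S}\langle Gw_t,a\rangle,\qquad w_{t+1}=Tw_t:=w_t+\mu-x_t. \tag{1}
$$
This form covers all rational features and all learning rates (Remark 1). Let $\hat p_n$ be the empirical distribution of $x_0,\dots,x_{n-1}$, and let $p^*_\mu$ be the maximum entropy distribution on $\mathcal S$ with mean $\mu$. For almost every $\mu$, we prove the following.

**(a)** From almost every $w_0$, the sequence $\hat p_n$ converges to one of finitely many limits. Their average over an attractor is polynomial in $\mu$ (Sections II and III).

**(b)** Unless $\mathcal S$ is a product of simplices, every open set of initializations contains a subset of positive measure whose limits differ from $p^*_\mu$. This holds for every $G$. For products of simplices with indicator features, every orbit converges to $p_\mu^*$ (Section III).

**(c)** After an arbitrarily small random change of $G$, every orbit converges at rate $n^{-1}\log^{d+3}n$. Outside the product case, no orbit then converges to $p^*_\mu$ (Section IV).

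**(d)** The uniqueness conjecture is false. On an open set of moments, there can be $2^{d/2-1}$ limits with disjoint supports, each reached from an open set of initializations (Section V).

Section VI proves the algebraic lemma behind (b). The other proofs are in the appendices.

### B. Related Works

**Herding.** Boundedness of the weights is related to the perceptron cycling theorem in [3] and to conditional gradient methods in [5]. The dependence of the moment error on the dimension is studied in [7], and an entropy-regularized variant is proposed in [8]. The link to torus rotations for a single discrete variable appears in [2], [9].

**Piecewise translations.** Boshernitzan and Kornfeld [10] proved that interval translation maps of rank at most two reach their attractor in finite time. Volk [11] extended this to maps of $\mathbb R^d$ with $d+1$ branches, and Adler et al. [12] showed that error diffusion on acute simplices has invariant tiles. Our fiber counting follows these works. With $d+1$ states the moments determine the distribution, so the entropy question does not arise there.

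**Closed-form likelihood estimates.** Models whose maximum likelihood estimator is rational in the data are described by the Horn–Kapranov parametrization [13], [14]. The first step of Lemma 2 is an elementary polynomial case of that description. Products of simplices also arise in the related theory of strict linear precision [15].

**Discrepancy.** Our rate uses the metric method of Schmidt [16] together with Fourier bounds for polytopes, as in [17]. We include the short proof of the version we need.

### C. Notation

We write $|w|$ for the Euclidean norm, $\|w\|_G^2=\langle Gw,w\rangle$, and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The *fiber* of a bounded set $E$ over $\theta$ is $E\cap(\theta+\mathbb Z^d)$, and $N_E(\theta)$ is its cardinality. For measurable $E$ we have $\int_{\mathbb T^d}N_E=\operatorname{vol}E$.

We use two classical facts. The first is the Kronecker–Weyl theorem [18]. If $1,\mu_1,\dots,\mu_d$ are rationally independent, then rotation by $\mu$ is ergodic, its forward orbits are dense, and
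$$
\frac1n\sum_{t<n}N_E(\theta+t\mu)\to\operatorname{vol}E \tag{2}
$$
for every $\theta$ and every bounded $E$ with null boundary.

The second concerns exponential families [19]. For $y\in\operatorname{int}\mathcal M$, the law $p_y^*$ is the unique positive distribution with mean $y$ whose logarithm is affine on $\mathcal S$. It is real analytic in $y$.

## II. Herding as an Extension of a Torus Rotation

**Remark 1 (Standard herding).** For an injective feature map $\phi$ with rational values and a positive diagonal matrix $\Lambda$ of learning rates, standard herding is
$$
s_t=\arg\max_s\langle\omega_t,\phi(s)\rangle,\qquad \omega_{t+1}=\omega_t+\Lambda(\bar\phi-\phi(s_t)).
$$
Let the columns of $H$ be a basis of the lattice generated by the differences of feature vectors. Write $\phi(s)=\phi(s_*)+Ha(s)$ and $\bar\phi=\phi(s_*)+H\mu$ for a fixed state $s_*$. We obtain (1) with $G=H^\top\Lambda H$ and $w_t=G^{-1}H^\top\omega_t$.

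Since each $x_t$ is an integer vector,
$$
w_t\equiv w_0+t\mu\pmod{\mathbb Z^d}.
$$
For rational $\mu$, every orbit is eventually periodic, and maximum entropy can fail even for independent bits [5]. We therefore consider typical moments.

**Assumption 1 (Generic moments).** The coordinates of $\mu$ are algebraically independent over the field $\mathbb F$ generated by the entries of $G$.

Since $\mathbb F$ is countable, this holds for almost every $\mu$. For rational learning rates, $\mathbb F=\mathbb Q$.

Fix $\xi\in(0,\infty)^d$ such that the numbers $\langle G\xi,a\rangle$, $a\in\mathcal S$, are distinct. We break ties in (1) in favor of the largest of them, and put $C_a=\{w:x(w)=a\}$.

**Remark 2 (Ties).** Assumption 1 gives
$$
\langle G(a-b),t\mu+z\rangle\ne0\quad\text{for }a\ne b,\ t\in\mathbb Z\setminus\{0\},\ z\in\mathbb Z^d. \tag{3}
$$
Each pair of states thus ties at most once along an orbit. An orbit under any other tie rule is therefore eventually an orbit of $T$.

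Let $\Gamma=\mathbb Z^d+\mathbb Z\mu$. Let $\mathcal N$ consist of the coordinate vectors and the vectors $G(a-b)$ that have positive inner product with $\xi$. A *region* is a bounded set that is a finite Boolean combination of half-spaces
$$
\{w:\langle\nu,w-g\rangle\ge0\},\qquad \nu\in\mathcal N,\ g\in\Gamma.
$$
Regions have three properties.

**(R1)** Images and preimages of regions under $T$ are regions, because each $C_a$ is a Boolean combination of these half-spaces. Since $\Gamma$ is dense, every nonempty open set contains a nonempty region.

**(R2)** If $w$ lies in a region, then $w+\epsilon\xi$ lies in its interior for all small $\epsilon>0$. Indeed, this holds for each half-space above and for its complement.

**(R3)** The volume of a region equals $P(\mu)$ for some polynomial $P$ over $\mathbb F$ of degree at most $d$. To see this, split the region into cells of its hyperplane arrangement. Their vertices solve linear systems over $\mathbb F$, so have coordinates in $\mathbb F+\mathbb F\mu_1+\dots+\mathbb F\mu_d$. Triangulate without new vertices and sum the volumes, each of which is a determinant divided by $\pm d!$.

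The map $T$ can merge points of a fiber but cannot create new ones. The following lemma shows that merging stops after a bounded time.

**Lemma 1 (Stabilization).** *Suppose Assumption 1 holds. Let $E_0\supseteq E_1\supseteq\cdots$ be regions, and suppose that for a fixed $\sigma\in\{-1,1\}$,*
$$
N_{E_{t+1}}(\theta+\sigma\mu)\le N_{E_t}(\theta)\quad\text{for all }t,\theta.
$$
*Then $E_t$ is eventually equal to a fixed region whose fibers all have the same size.*

**Proposition 1 (Attractors).** *Under Assumption 1 there are disjoint nonempty regions $A_1,\dots,A_k$, with union $A$, such that:*

*(i) every bounded set is mapped into $A$ by some power of $T$;*

*(ii) $T$ is a volume-preserving bijection of each $A_i$, and every fiber of $A_i$ has $r_i=\operatorname{vol}A_i$ points;*

*(iii) for each nonempty region $U\subseteq A_i$, all orbits in $A_i$ visit $U$ within a bounded number of steps.*

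We call the $A_i$ *attractors*. They are finite unions of polytopes, so the fractal attractors observed for real-valued features [2] do not occur in our setting.

## III. Theoretical Results

For a bounded set $E$ of positive volume, put
$$
q_E(a)=\frac{\operatorname{vol}(E\cap C_a)}{\operatorname{vol}E}.
$$
This is the law of a perturb-and-MAP sampler [20] whose weight is uniform on $E$.

**Theorem 1 (Limit law).** *Under Assumption 1, each $A_i$ has a partition into at most $r_i$ measurable invariant sets of positive volume, called components, such that:*

*(i) for almost every $w_0$, we have $\hat p_n\to q_E$, where $E$ is the component that the orbit enters;*

*(ii) $q_{A_i}(a)=P_{i,a}(\mu)$ for polynomials $P_{i,a}$ over $\mathbb F$ of degree at most $d$;*

*(iii) if $r_i=1$, then $\hat p_n\to q_{A_i}$ along every orbit that enters $A_i$.*

Part (ii) turns the entropy question into an algebraic one. Call $\mathcal S$ a *product of simplices* if an injective affine map carries it onto the set of all concatenated one-hot encodings of finitely many categorical variables. Under $p^*_\mu$, these variables are independent.

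**Lemma 2 (Polynomial maximum entropy).** *Suppose that every point of $\mathcal S$ is a vertex of $\mathcal M$, and that $y\mapsto p_y^*(a)$ is a polynomial on $\operatorname{int}\mathcal M$ for every $a$. Then $\mathcal S$ is a product of simplices.*

**Theorem 2 (Failure of maximum entropy).** *Suppose Assumption 1 holds and $\mathcal S$ is not a product of simplices. Then $q_{A_i}\ne p^*_\mu$ for every attractor. Moreover, every nonempty open set contains a set of initializations of positive measure from which $\hat p_n$ converges to a law of strictly smaller entropy than $p_\mu^*$.*

The converse extends [6, Theorem 1] from bits to categorical variables.

**Proposition 2 (Independent variables).** *Run herding on finitely many categorical variables, with one indicator feature for each value of each variable and arbitrary positive learning rates. Under Assumption 1 there is one attractor, it has volume one, and $\hat p_n\to p_\mu^*$ from every initialization.*

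Say that herding with matrix $G$ is *consistent at $\mu$* if $\hat p_n\to p_\mu^*$ for almost every $w_0$ in some nonempty open set.

**Corollary 1 (Dichotomy).** *If $\mathcal S$ is a product of simplices, then for some $G$ herding is consistent at almost every $\mu$. Otherwise, for every $G$, it is inconsistent at almost every $\mu$.*

*A hierarchical log-linear model belongs to the first case exactly when its maximal factors are pairwise disjoint. In particular, an Ising model with free fields and couplings belongs to the second case as soon as some vertex has two neighbors.*

Here a hierarchical model allows an arbitrary potential on each factor. Every variable takes at least two values and belongs to some factor. The corollary shows that no fixed choice of learning rates removes the entropy loss observed in [2].

## IV. Convergence from Every Initialization

Theorem 1 leaves out a null set of initializations and gives no rate. A small perturbation of the algorithm removes both limitations.

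**Assumption 2 (Nonresonance).** $\langle G(a-b),z\rangle\ne0$ for all distinct $a,b\in\mathcal S$ and all nonzero $z\in\mathbb Z^d$.

**Remark 3 (One random feature).** Append the redundant feature $\langle\zeta,a\rangle$, where $\zeta$ is drawn once from any density, however concentrated near zero. This replaces $G$ by $G+\zeta\zeta^\top$ and leaves the model and the maximization oracle unchanged. Each inner product in Assumption 2 becomes a nonconstant polynomial in $\zeta$, so the assumption holds almost surely.

Under nonresonance, at most one point of a fiber lies on a given decision boundary. Crossing that boundary can change the future of only this point. Two bijections between finite sets cannot differ at exactly one point, so the disturbance must disappear in bounded time. This gives the following estimate.

**Lemma 3 (Stability of orbits).** *Under Assumptions 1 and 2 there is a constant $C$ such that, whenever $w$ and $w+v$ lie in an open ball contained in $A$,*
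$$
\limsup_{n\to\infty}\frac1n\#\{t<n:T^t(w+v)\ne T^tw+v\}\le C|v|.
$$

**Theorem 3 (Rate for all statistics).** *Suppose Assumption 1 holds, and either Assumption 2 holds or $r_i=1$. Then $\hat p_n\to q_{A_i}$ along every orbit that enters $A_i$. For $\mu$ outside a null set depending only on $\mathcal S$ and $G$, every such orbit satisfies*
$$
\sum_{a\in\mathcal S}|\hat p_n(a)-q_{A_i}(a)|=O\!\left(\frac{\log^{d+3}n}{n}\right).
$$

Combining Theorems 2 and 3 gives the strongest form of the negative result.

**Corollary 2.** *Under Assumptions 1 and 2, if $\mathcal S$ is not a product of simplices, then $\hat p_n$ converges from every initialization and its limit is never $p^*_\mu$.*

Assumption 2 fails for rational $G$ when $d\ge2$. For such $G$, our results do not exclude that some other initializations reach $p^*_\mu$. The following statement would close this gap.

**Conjecture 1 (Resonant metrics).** For every $G$ and almost every $\mu$, every orbit that enters $A_i$ satisfies $\hat p_n\to q_{A_i}$.

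## V. Dependence on the Initialization

Let $k\ge2$, $d=2k$, $L=k+4$ and $G=I$. For $c\in\{-1,1\}^k$ with $c_1=1$, put
$$
\mathcal S_c=\big\{(Lc+e,\,Lc),\ (-Lc,\,-Lc+e):e\in\{0,1\}^k\big\}.
$$
Let $\mathcal S$ be the union of these $2^{k-1}$ disjoint sets.

**Theorem 4 (Many attractors).** *Every $\mu=(\alpha,\beta)\in(0,\frac12)^{2k}$ is interior to $\mathcal M$. For each $c$, herding started in the open set*
$$
O_c=\{(y,\ Lc+z-\beta):y,z\in(-1,1)^k\}
$$
*outputs only states in $\mathcal S_c$. Under Assumption 1, its empirical distribution converges.*

Thus the attractor need not be unique, even on an open set of moments. Some $\mathcal S_c$ has $p^*_\mu$-mass at most $2^{1-k}$, and the corresponding limit is at total variation distance at least $1-2^{1-k}$ from $p^*_\mu$.

## VI. Proof of Lemma 2

Write $P_a(y)=p^*_y(a)$. Call $u\in\mathbb Z^{\mathcal S}$ a *dependency* if $\sum_au_a=0$ and $\sum_au_aa=0$. Since $\mathcal S\subset\mathbb Z^d$, a function on $\mathcal S$ is affine exactly when it is orthogonal to all dependencies. We have the identities
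$$
\sum_aP_a(y)=1,\qquad\sum_aaP_a(y)=y,\qquad\prod_aP_a(y)^{u_a}=1\ \text{ for each dependency }u. \tag{4}
$$

**Step 1.** We show that the $P_a$ are products of affine functions. Factor them over $\mathbb R$ as
$$
P_a=c_a\prod_{j=1}^Jf_j^{\,\ell_j(a)},
$$
where the $f_j$ are irreducible and pairwise nonproportional, and each divides some $P_a$. Unique factorization and (4) give $\sum_au_a\ell_j(a)=0$ for every dependency. Hence $\ell_j$ extends to a nonzero affine function on $\mathbb R^d$. The first two identities in (4) then give
$$
\ell_j(y)=\sum_a\ell_j(a)P_a(y). \tag{5}
$$
Every term on the right is divisible by $f_j$. So $\ell_j$ is nonconstant and proportional to $f_j$. After adjusting the constants,
$$
P_a(y)=c_a\prod_j\ell_j(y)^{\ell_j(a)}. \tag{6}
$$
Each $\ell_j$ is positive on $\operatorname{int}\mathcal M$. The affine map $\ell=(\ell_1,\dots,\ell_J)$ is injective, because $\ell(y)$ determines $y=\sum_aaP_a(y)$.

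**Step 2.** We examine the edges of $\mathcal M$. By continuity, $(P_a(y))_a$ is a distribution with mean $y$ for every $y\in\mathcal M$. On an edge $y=a+s(b-a)$, this forces $P_b=s$ and $P_a=1-s$.

By (6), the degree of $P_b$ in $s$ is the sum of $\ell_j(b)$ over those $j$ for which $\ell_j$ varies along the edge. Exactly one such index $j$ therefore has $\ell_j(b)>0$, and it satisfies $\ell_j(b)=1$ and $\ell_j(a)=0$. Symmetrically, exactly one varying index $j'$ has $\ell_{j'}(a)>0$, with $\ell_{j'}(a)=1$ and $\ell_{j'}(b)=0$. Every varying $\ell_j$ is positive at one endpoint, so
$$
\ell(b)-\ell(a)=\mathbf e_j-\mathbf e_{j'}. \tag{7}
$$
Each $\ell_j$ is nonconstant, changes along edges only between $0$ and $1$, and the edge graph of $\mathcal M$ is connected. Hence $\ell(\mathcal S)\subseteq\{0,1\}^J$. Since $P_a(a)=1$, we get $c_a=1$.

**Step 3.** Join two indices if they occur together in (7) for some edge, and call the connected components *blocks*. The sum of the $\ell_j$ over a block does not change along edges, so it is constant.

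Let $j\ne j'$ lie in one block. A sum of edge directions gives a vector $v$ with $\partial_v\ell=\mathbf e_j-\mathbf e_{j'}$. Differentiate (5) along $v$ at an interior point, using (6) and $\ell_j(a)^2=\ell_j(a)$:
$$
1=\sum_a\ell_j(a)P_a(y)\left(\frac{\ell_j(a)}{\ell_j(y)}-\frac{\ell_{j'}(a)}{\ell_{j'}(y)}\right)
=1-\frac{\sum_a\ell_j(a)\ell_{j'}(a)P_a(y)}{\ell_{j'}(y)}.
$$
Thus $\ell_j(a)\ell_{j'}(a)=0$ for all $a$. Each block sum is a positive constant, so every $\ell(a)$ has exactly one nonzero entry in each block.

Finally, expand $1=\prod_{\text{blocks }I}\sum_{j\in I}\ell_j(y)$. There is one positive term for each choice of one index per block. The terms coming from $\mathcal S$ are the $P_a(y)$, and they already sum to one. Hence every choice occurs, and $\mathcal S$ is a product of simplices. ∎

## VII. Discussion

For rational features and typical moments, the mean limit of herding on an attractor is a polytope volume divided by an integer. Maximum entropy laws have this polynomial form only for independent blocks. Under nonresonance, herding converges almost as fast for all statistics as for its features, but outside the product case its limit has less than maximum entropy.

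Several questions remain besides Conjecture 1. Our constants and entrance times are not explicit, and we give no general lower bound on the entropy loss. Learning rates chosen as a function of $\mu$ need not satisfy Assumption 1. Finally, generic real features do not lie in a lattice, so fiber counting does not apply to them.

## Appendix A. Proof of Lemma 1

Write $N_t=N_{E_t}$, and let $r=\min_{t,\theta}N_t(\theta)$ be attained at time $t_0$. The set $\{\theta\in[0,1)^d:N_{t_0}(\theta)=r\}$ is a nonempty region. By (R2), it contains a nonempty open set $O$.

By density of orbits and compactness, there is an $m$ such that the sets $O+s\sigma\mu$, $0\le s\le m$, cover $\mathbb T^d$. For $\theta=\theta'+s\sigma\mu$ with $\theta'\in O$, and for $t\ge t_0+m$,
$$
r\le N_t(\theta)\le N_{t_0+s}(\theta)\le N_{t_0}(\theta')=r.
$$
Nested sets with equal finite fiber sizes coincide. ∎

## Appendix B. Proof of Proposition 1

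We begin with the usual drift bound [1], [4]. Let $\rho>0$ be the radius of a $G$-ball about $\mu$ inside $\mathcal M$, and let $D=\max_a\|a-\mu\|_G$. Then $\langle Gw,x(w)-\mu\rangle\ge\rho\|w\|_G$, so
$$
\|Tw\|_G^2\le\|w\|_G^2-2\rho\|w\|_G+D^2.
$$
The squared norm falls by at least $D^2$ whenever $\|w\|_G\ge D^2/\rho$. Hence the $G$-ball $B$ of radius $D^2/\rho+D$ is forward invariant and absorbs every bounded set in bounded time.

Choose a half-open cube $Q\supseteq B$ that is a region, and $m\ge1$ with $T^mQ\subseteq B$. The region $K=\bigcup_{t<m}T^tQ$ satisfies $TK\subseteq K$. The map $T$ sends the fiber of $T^tK$ over $\theta$ onto the fiber of $T^{t+1}K$ over $\theta+\mu$.

By Lemma 1, the sets $T^tK$ stabilize at a nonempty region $A$ with constant fiber size. This proves (i). The map $T:A\to A$ is onto between fibers of equal size, so it is bijective. As a bijective piecewise translation, it preserves volume.

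Any region $E\subseteq A$ with $TE=E$ has constant fiber size, by Lemma 1 applied to a constant sequence. If nonempty, it has positive integer volume. Its complement in $A$ is also an invariant region. Repeated splitting therefore ends with finitely many invariant regions $A_i$, none of which has a nonempty proper invariant subregion. This proves (ii).

For (iii), let $V_t$ be the set of $w\in A_i$ with $T^sw\notin U$ for $0\le s\le t$. These regions decrease, and $T$ maps $V_{t+1}$ injectively into $V_t$. By Lemma 1 with $\sigma=-1$, they stabilize at a region $V$ of constant fiber size. We have $TV\subseteq V$, and injectivity gives $TV=V$. Since $V$ misses $U$, it is empty. ∎

## Appendix C. Proof of Theorem 1

If $E\subseteq A_i$ is measurable and invariant, then $N_E(\theta+\mu)=N_E(\theta)$. By ergodicity of the rotation, $N_E$ is constant almost everywhere, so $\operatorname{vol}E$ is an integer. Hence $A_i$ splits into at most $r_i$ invariant sets of positive volume on which $T$ is ergodic.

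Birkhoff's theorem gives (i) for almost every $w_0\in A$. Preimages of null sets under $T$ are null, so Proposition 1(i) extends this to almost every $w_0\in\mathbb R^d$.

Part (ii) follows from (R3), because $A_i\cap C_a$ is a region and $\operatorname{vol}A_i$ is an integer. If $r_i=1$ and $w_0\in A_i$, then $\mathbf 1\{x_t=a\}=N_{A_i\cap C_a}(w_0+t\mu)$. So (iii) follows from (2). ∎

## Appendix D. Proof of Theorem 2

Suppose $q_{A_i}=p^*_\mu$. The state $x(w)$ is the unique maximizer at $w+\epsilon\xi$ for small $\epsilon>0$, so it is a vertex of $\mathcal M$. Since $p^*_\mu$ is positive, every point of $\mathcal S$ is a vertex.

The polynomials $P_{i,a}$ satisfy (4) at $y=\mu$. After denominators are cleared, these are polynomial equations over $\mathbb F$, so by Assumption 1 they hold identically. For $y$ near $\mu$, the vector $(P_{i,a}(y))_a$ is thus a positive distribution with mean $y$ and affine logarithm. It therefore equals $p_y^*$. Analyticity extends this equality to $\operatorname{int}\mathcal M$, and Lemma 2 gives a contradiction.

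Now take a nonempty open set. By (R1) and Proposition 1(i), it contains a nonempty region on which some $T^m$ is a translation onto a region $V$ inside one attractor $A_i$.

The law $q_{A_i}$ is a convex combination of the laws $q_E$ of its components, so $q_E\ne p^*_\mu$ for some $E\subseteq A_i$. By Proposition 1(iii), finitely many preimages of $V$ cover $A_i$. Invariance of $E$ and of volume gives $\operatorname{vol}(E\cap V)>0$.

Almost every initialization translated into $E\cap V$ has limit $q_E$. This law has mean $\mu$ because the weights are bounded, so its entropy is strictly below that of $p^*_\mu$. ∎

## Appendix E. Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* Consider first one variable with $k$ values, probabilities $\mu_1,\dots,\mu_k$ and learning rates $\gamma_1,\dots,\gamma_k$. Put $y_j=(\omega_j-c)/\gamma_j$, with $c$ chosen so that $\sum_jy_j=0$. This sum is conserved, and $(y_1,\dots,y_{k-1})$ is the vector $w$ of (1).

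Each step adds $\mu_j$ to every $y_j$ and subtracts one from a coordinate that maximized $\gamma_jy_j$. The selected coordinate was nonnegative before the step.

A point of $A$ has a bounded infinite past, so each coordinate has been selected before. Hence $v_j=y_j-\mu_j+1$ is nonnegative for every $j$, while $\sum_jv_j=k-1$. In the fiber where every $v_j\equiv1-1/k\pmod1$, only one point satisfies these constraints. Since all fibers of $A$ have equal size, $\operatorname{vol}A=1$.

With several variables, the recursions are separate. The product of their attractors is bounded, invariant and absorbing, so it equals $A$. Its volume is one, and $q_A$ is a product law with the prescribed marginals. Theorem 1(iii) completes the proof. ∎

*Proof of Corollary 1.* For a product of simplices, let $H$ be the linear part of the one-hot embedding, take $G=H^\top H$, and apply Proposition 2. The other case is Theorem 2.

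If the maximal factors of a hierarchical model are disjoint, treat each as one categorical variable. Otherwise, let $\Delta$ be the complex of all subsets of factors. Given a set $I$ of variables, restrict each variable in $I$ to two values and fix all others. This defines a face of $\mathcal M$ with $2^{|I|}$ vertices. Its dimension is the number of nonempty members of $\Delta$ contained in $I$.

If $\Delta$ has a minimal nonmember $I$ with $|I|\ge3$, that face has dimension $2^{|I|}-2$. If not, $\Delta$ is the clique complex of a graph that is not a disjoint union of cliques. An induced path on three vertices then gives a face with eight vertices and dimension five. In both cases, a face with $m$ vertices has dimension strictly between $m/2$ and $m-1$.

A face of a product of simplices is either a simplex or a product of two polytopes with $m_1,m_2\ge2$ vertices. The latter has dimension at most $m_1+m_2-2\le m_1m_2/2$. So the model is not a product of simplices. ∎

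## Appendix F. Proof of Lemma 3

Assume $v\ne0$. Let $B'$ be a ball containing all points within distance $\operatorname{diam}A+1$ of $A$, and choose $\tau$ with $T^\tau B'\subseteq A$. Let $\mathcal N_0$ contain one vector from each class of parallel vectors $G(a-b)$, $a\ne b$.

Fix $n$. For $\nu\in\mathcal N_0$, $-\tau\le t\le n+\tau$, and $z\in\mathbb Z^d$ with $w+t\mu+z\in B'$, call
$$
\{y:\langle\nu,y+t\mu+z\rangle=0\}
$$
a *wall*. There are finitely many walls. By (3) and Assumption 2, distinct triples $(\nu,t,z)$ give distinct walls.

Translate the segment $[w,w+v]$ by a vector of norm at most $\min\{1,|v|\}$, keeping it inside the given ball. By (R2), a nonempty open set of such translations preserves the first $n$ outputs from both endpoints. Choose one for which the endpoints lie on no wall and the segment meets no two walls at the same point. Divide the segment into pieces that each meet at most one wall, with no endpoint on a wall.

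Consider one piece $[y,y+\delta]$, and let $F_t$ be the fiber of $A$ over $y+t\mu$. Take $u=y+t\mu+z\in F_t$ with $-\tau\le t\le n+\tau$. If $x(u+\delta)\ne x(u)$, then the piece meets a wall with labels $(t,z)$. Therefore
$$
T(u+\delta)=Tu+\delta \tag{8}
$$
for all these $u$ and $t$, with at most one exception $u^*\in F_s$. If there is no exception with $0\le s<n$, then $T^t(y+\delta)=T^ty+\delta$ for all $0\le t\le n$. So suppose $0\le s<n$.

For $t\in\{s,s+\tau+1\}$, each $u\in F_t$ equals $T^\tau u'$ for some $u'\in F_{t-\tau}$. These $\tau$ steps avoid time $s$, so (8) gives
$$
u+\delta=T^\tau(u'+\delta)\in T^\tau B'\subseteq A.
$$
All fibers of $A$ have equal size, so $F_t+\delta$ is a full fiber of $A$ at both times. Consequently, the two maps
$$
u\mapsto T^{\tau+1}u+\delta,\qquad u\mapsto T^{\tau+1}(u+\delta)
$$
are bijections from $F_s$ onto $F_{s+\tau+1}+\delta$. By (8) they agree away from $u^*$, so they also agree at $u^*$. It follows that $T^t(y+\delta)=T^ty+\delta$ for all $0\le t\le n$, except possibly for $s<t\le s+\tau$.

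Summing over pieces, the count in the lemma is at most $\tau$ times the number of walls met. For each such wall, $w+t\mu+z$ lies in the slab
$$
\{u\in B':|\langle\nu,u\rangle|\le2|\nu||v|\},
$$
which has volume $O(|v|)$. Applying (2) to these finitely many slabs proves the lemma. ∎

## Appendix G. Proof of Theorem 3

Discarding a finite initial segment changes $\hat p_n$ by $O(1/n)$, so we consider orbits in $A_i$.

**Step 1.** We find an integer $M$ such that, for each $w\in A_i$, there is a partition $(D_a)_a$ of $[0,1)^d$ with
$$
x(T^{Mt}w)=a\iff t\mu\bmod\mathbb Z^d\in D_a. \tag{9}
$$
Each $D_a$ will be a finite disjoint union of convex polytopes, defined by strict or weak inequalities with normals in $\pm\mathcal N$. If $r_i=1$, take $M=1$ and $D_a=(A_i\cap C_a)-w$ modulo $\mathbb Z^d$.

Now let Assumption 2 hold. Choose an open ball in $A_i$ of radius $2\epsilon$, with $C\epsilon<1/4$, and let $U$ be the concentric ball of radius $\epsilon$. For $w\in A_i$ and $|v|<\epsilon$, use Proposition 1(iii) to pick $s$ with $T^sw\in U$. Put
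$$
\Phi_vw=T^{-s}(T^sw+v), \tag{10}
$$
with inverses taken in $A_i$. By Lemma 3, we have $T^t\Phi_vw=T^tw+v$ outside a set of times of upper density less than $1/4$.

Two points of $A_i$ whose orbits agree at some time are equal, and three exceptional sets of this density cannot cover all times. Hence $\Phi_vw$ does not depend on $s$, the map $\Phi_v$ commutes with $T$, and
$$
\Phi_v\Phi_{v'}=\Phi_{v+v'}\quad\text{whenever }|v|,|v'|,|v+v'|<\epsilon.
$$
Setting $\Phi_v=(\Phi_{v/m})^m$ for large $m$ extends $\Phi$ to an action of $\mathbb R^d$ on $A_i$. It commutes with $T$ and satisfies $\Phi_vw\equiv w+v\pmod{\mathbb Z^d}$.

The maps $T\Phi_{-\mu}$ and $\Phi_z$, $z\in\mathbb Z^d$, permute each fiber. With $M=r_i!$, we obtain $T^M=\Phi_{M\mu}$ and $\Phi_{Mz}=\mathrm{id}$. So (9) holds with
$$
D_a=\{y\in[0,1)^d:x(\Phi_{My}w)=a\}.
$$
By (10), near $v=0$ the level sets of $v\mapsto x(\Phi_vu)$ are translates of the regions $T^s(A_i\cap C_a)$. Dividing $[0,1)^d$ into small cubes shows that $D_a$ has the required form.

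**Step 2.** We identify the limit. The case $r_i=1$ is Theorem 1(iii). Under Assumption 2, apply (2) and (9) to $w,Tw,\dots,T^{M-1}w$. This shows that the limit $q(w)$ of $\hat p_n$ exists for every $w\in A_i$.

Replacing $w$ by $\Phi_vw$ only translates the corresponding sets $D_a$ on the torus, so $q(\Phi_vw)=q(w)$. By (10) with $s=0$, the function $q$ is constant on $U$. Every orbit visits $U$, so $q$ is constant on $A_i$. Since $T$ preserves volume, averaging over $w\in A_i$ identifies this constant as $q_{A_i}$.

**Step 3.** It remains to show that, for almost every $\mu$, every convex polytope $Q$ as in Step 1 satisfies
$$
\Big|\sum_{t<n}N_Q(t\mu)-n\operatorname{vol}Q\Big|=O(\log^{d+3}n). \tag{11}
$$
Consider the finitely many flags $V_1\subset\dots\subset V_d=\mathbb R^d$ with $\dim V_j=j$ whose members are intersections of hyperplanes $\nu^\perp$, $\nu\in\mathcal N$. With $\pi_V$ denoting orthogonal projection, put
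$$
\Psi(h)=\sum_{\text{flags}}\ \prod_{j=1}^d\frac1{1+|\pi_{V_j}h|}.
$$
Take a face of $Q$ parallel to $V$. By the divergence theorem, the modulus of the integral of $e^{-2\pi i\langle h,y\rangle}$ over this face is at most $(2\pi|\pi_Vh|)^{-1}$ times the sum of the corresponding moduli over its facets. When $|\pi_Vh|\le1$, bound it by the volume of the face instead. Induction on dimension gives
$$
|\widehat{\mathbf 1_Q}(h)|\le C'\Psi(h),
$$
where $C'$ depends only on $\mathcal N$ and a bound on $\operatorname{diam}Q$. Comparing with an integral, in orthonormal coordinates adapted to each flag, gives $\sum_{h\in\mathbb Z^d,\,|h|\le R}\Psi(h)=O(\log^dR)$.

Let $2^{m-1}<n\le2^m$. Let $\varphi_m$ be a fixed smooth probability density, rescaled to have support in the ball of radius $2^{-m}$. Move the defining hyperplanes of $Q$ outward and inward by $2^{1-m}$ to obtain $Q^+$ and $Q^-$. Then
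$$
\mathbf 1_{Q^-}*\varphi_m\le\mathbf 1_Q\le\mathbf 1_{Q^+}*\varphi_m,\qquad\operatorname{vol}(Q^+\setminus Q^-)=O(2^{-m}).
$$
By Poisson summation, the left side of (11) is $O(1+Z_m(\mu))$, where
$$
Z_m(\mu)=\sum_{h\in\mathbb Z^d\setminus\{0\}}\frac{\Psi(h)}{1+2^{-m}|h|}\min\Big\{2^m,\frac1{\operatorname{dist}(\langle h,\mu\rangle,\mathbb Z)}\Big\}.
$$
The minimum has integral $O(m)$ over $\mu\in\mathbb T^d$. Summing over dyadic shells in $h$ gives $\int Z_m=O(m^{d+1})$. Hence $\sum_mm^{-d-3}Z_m(\mu)<\infty$ almost everywhere, and so $Z_m(\mu)=O(m^{d+3})$. The exceptional null set does not depend on $Q$, which proves (11). ∎

## Appendix H. Proof of Theorem 4

We have $\mu=\frac12(Lc+2\alpha,Lc)+\frac12(-Lc,-Lc+2\beta)$. So $\mathcal M$ contains the open cube $(0,\frac12)^{2k}$.

Group the states by a sign vector $\sigma\in\{-1,1\}^k$. The states $(Lc+e,Lc)$ form the group $\sigma=c$, and the states $(-Lc,-Lc+e)$ form the group $\sigma=-c$.

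Suppose $w=(w',w'')$ has entries bounded by $L+3$ in absolute value, and that $w'+w''$ is within $3$ of $L\sigma_0$ in every coordinate. The best score in group $\sigma$ is $L\langle w'+w'',\sigma\rangle$ plus a number in $[0,k(L+3)]$. The first term is largest at $\sigma_0$, by a margin of at least $2L(L-3)>k(L+3)$. Hence the output belongs to group $\sigma_0$.

For $w=(y,Lc+z-\beta)\in O_c$, this applies with $\sigma_0=c$. The output is $(Lc+e,Lc)$ with $e_j=\mathbf 1\{y_j\ge0\}$, and
$$
Tw=(y+\alpha-e-Lc,\ z).
$$
It applies again with $\sigma_0=-c$. The output is $(-Lc,-Lc+e')$ with $e'_j=\mathbf 1\{z_j\ge0\}$, and
$$
T^2w=(y',\ Lc+z'-\beta),\qquad y'=y+2\alpha-e,\quad z'=z+2\beta-e'.
$$
The entries of $y-e$ and $z-e'$ lie in $[-1,0)$, so $T^2w\in O_c$. All outputs therefore lie in $\mathcal S_c$.

Under $T^2$, each $y_j$ eventually enters $[2\alpha_j-1,2\alpha_j)$, where it rotates by $2\alpha_j$. The same holds for $z_j$ with $2\beta_j$. Under Assumption 1, applying (2) to the rotation by $2\mu$ gives convergence of the output frequencies. ∎
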